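# Sampling Theorems for Sparse Functional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse functional programs (SFPs) fit a function of small support to finitely many, possibly nonlinear, integral measurements. They have no duality gap, but this does not say which signals they recover. We answer that question for piecewise constant signals made of extended sources. For a shift-invariant semialgebraic dictionary, superpositions of sources can be recovered exactly from finitely many measurements if and only if the edges of the sources have finitely many orientations. No grid, separation, or incoherence is then needed. The kernels that achieve this are fractal, and smooth kernels cannot replace them. We also determine the number of measurements. Polygonal images with $K$ edges and $k$ possible orientations take $kK^2$ measurements, up to a polylogarithmic factor in $K$. Unions of $K$ boxes in a fixed dimension $d$ take $\Theta(K^d)$. The lower bounds hold for all measurable atoms and regularizers.

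**Index Terms.** Functional optimization, sparsity, sampling theory, exact recovery, moment problems.

## I. Introduction

Many signals occupy a few regions of a continuous domain. Transmissions fill rectangles of the time–frequency plane, and objects in an image fill shapes that may overlap and lie on no grid. Such signals have finitely many degrees of freedom [1], so one expects finitely many measurements to determine them.

Chamon, Eldar, and Ribeiro [2] proposed to estimate continuous signals by minimizing the measure of their support subject to integral measurements. Using Lyapunov's convexity theorem, they proved that these *sparse functional programs* (SFPs) have no duality gap, even for nonlinear atoms. They left open when the solution is the signal that generated the data. Since an SFP optimizes over functions and not over Dirac masses, the natural signals for this question are extended sources.

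For power moments, the answer is classical. A set is determined among all $[0,1]$-valued functions by finitely many moments exactly when a single polynomial inequality defines it [3], [4]. See also [5], [6], and [7] for a tomographic analogue. This covers unions of intervals, but it excludes a square inside a planar domain. Parametric methods do recover polygons and algebraic shapes from few moments [8]–[10], but they search only within a known family. An SFP must rule out every measurable competitor. To our knowledge, no finite set of measurements was known to do so even for the translates of a square.

The question amounts to representing shapes by the signs of functions in a fixed linear space. On finite sets, the least dimension of such a space is the sign-rank. It is bounded for intersections of two half-planes [11, Prop. 3.12], and the lower bounds for intersections in [12] concern growing dimension. These results do not settle the continuous problem, whose answer differs from the one on grids (Example 1).

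In this work, we formulate exact recovery for SFPs (Section II), characterize the dictionaries for which it is possible, and find how many measurements it takes (Section III). The upper bounds use a snowflake embedding of the line [13], [14] to approximate a step uniformly up to its jump, after which denominators are cleared as in [15] (Section IV). The lower bounds show that a corner requires kernels that are irregular across each of its edges, and that different orientations cannot share this irregularity (Section V). Their main tool is a regularity theorem for measurable families of subspaces. It is in the spirit of the theory of functional equations [16], and its proof uses Campanato's iteration [17] and an elementary form of compensated compactness [18].

We write $\mathfrak m$ for the Lebesgue measure, $\mathbf 1_E$ for the indicator of $E$, $B_R$ for the ball of radius $R$ about the origin, $|\cdot|$ for the Euclidean or Frobenius norm, and $M^+$ for the pseudoinverse. Signals that agree almost everywhere (a.e.) are identified. Subspaces are identified with their orthogonal projectors, and an empty intersection of subspaces is the whole space. By *Remez's inequality* we mean that a polynomial of bounded degree that is bounded on a fixed fraction of the unit ball has bounded coefficients.

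## II. Sparse functional programs and exact recovery

### A. Recovery of extended sources

Let $\Omega=[0,1]^d$ with $d\ge2$. A noiseless SFP with $p$ real measurements is the problem

$$
\begin{aligned}
\underset{X\in L_\infty}{\text{minimize}}\quad&\int_\Omega F_0[X(\beta),\beta]\,d\beta+\lambda\,\mathfrak m\{X\ne0\}\\
\text{subject to}\quad&\int_\Omega F[X(\beta),\beta]\,d\beta=y,\qquad X(\beta)\in\mathcal P\ \text{a.e.}
\end{aligned}
\tag{SFP}
$$

Here $\lambda\ge0$ and $\{0,1\}\subset\mathcal P\subset\mathbb R$. The regularizer $F_0$ and the $\mathbb R^p$-valued atoms $F$ are Borel functions, integrable in $\beta$ when their first argument is $0$ or $1$.

The program *recovers* $X^o$ if $X^o$ is its unique solution for $y=\int F[X^o,\beta]\,d\beta$. For a family $\mathcal E$ of sets, $p(\mathcal E)$ is the least $p$ for which one SFP recovers $\mathbf 1_E$ for all $E\in\mathcal E$.

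A *semialgebraic dictionary* is the family of sections $E\subset\mathbb R^d$ of a semialgebraic subset of $\mathbb R^d\times\mathbb R^q$. Its members are called *sources*. It is *shift-invariant* if every translate of a source is a source. An *edge point* of a source is a point near which the source agrees a.e. with one side of a smooth hypersurface. The *orientations* of the dictionary are the unit normals, up to sign, at the edge points of its sources.

A *$K$-source signal* is the restriction to $\Omega$ of $\varrho(\mathbf 1_{E_1},\dots,\mathbf 1_{E_K})$. Both the sources $E_i$ and the function $\varrho:\{0,1\}^K\to\mathbb R$ are unknown. This model includes sums with unknown amplitudes, saturated sums, and occlusions.

### B. Certificates

On indicators, (SFP) depends only on the function

$$
u(\beta)=\big(F_0(1,\beta)-F_0(0,\beta)+\lambda,\ F(1,\beta)-F(0,\beta)\big)\in\mathbb R^{p+1}.
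\tag{1}
$$

If $\mathbf 1_E$ is recovered, no other set $E'$ has $\int_{E'}u=\int_Eu$. Our lower bounds use only this fact, so they also apply to the more general constraints of [2]. The following lemma adapts the separation argument of [3] to arbitrary atoms.

**Lemma 1.** *Every nonempty open $O\subset\Omega$ contains a compact set $S$ of positive measure such that, for some subspace $\mathcal U\subset\mathbb R^{p+1}$,*

$$
u:S\to\mathcal U\text{ is continuous, and }\langle v,u\rangle\ne0\text{ a.e. on }S\text{ for all }v\in\mathcal U\setminus\{0\}.
\tag{2}
$$

*If (2) holds and $\mathbf 1_E$ is recovered, then there is a* certificate *$v_E\in\mathcal U$ with*

$$
\langle v_E,u\rangle>0\ \text{ a.e. on }S\cap E,\qquad\langle v_E,u\rangle<0\ \text{ a.e. on }S\setminus E.
\tag{3}
$$

*Proof.* Take $\mathcal U$ of least dimension such that $O\cap u^{-1}(\mathcal U)$ has positive measure. Lusin's theorem gives $S$ inside this set.

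Let $\tilde u=(2\cdot\mathbf 1_E-1)u$. By Lyapunov's theorem, a finite-dimensional non-atomic vector measure has convex range [19]. Applying it to the density $(\tilde u,1)$ shows that $\{\int_A\tilde u: A\subset S,\ \mathfrak m(A)>0\}$ is convex. This set omits $0$, since otherwise $E$ and $E\triangle A$ would have the same integral of $u$. Hence some nonzero $v_E\in\mathcal U$ is nonnegative on it. Then $\langle v_E,\tilde u\rangle\ge0$ a.e. on $S$, and (2) makes the inequality strict. ∎

Conversely, it suffices to approximate the level sets of the signal by ratios. As in [20], unknown amplitudes are handled by measuring powers of the signal.

**Lemma 2.** *Let $\mathcal V$ be a space of continuous functions on $\Omega$ with basis $\phi_1,\dots,\phi_q$. Let $X^o$ take the distinct values $c_1,\dots,c_A$. Suppose there are functions $Q>0$ a.e. and $t_1,\dots,t_A$ with*

$$
Q\in\mathcal V,\qquad Qt_a\in\mathcal V,\qquad|t_a-\mathbf 1_{\{X^o=c_a\}}|\le1/3\ \text{ a.e.}
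\tag{4}
$$

*Then the measurements $\int X^n\phi_i$, $1\le n\le2A$, determine $X^o$ in $L_\infty$. If $X^o=\mathbf 1_E$, the $q$ measurements $\int X\phi_i$ determine it among $[0,1]$-valued functions.*

*Proof.* Let $\omega(x)=\prod_a(x-c_a)^2$. Let $h_a$ be the polynomial of degree less than $2A$ with $h_a(c_b)=\delta_{ab}$ and $h_a'(c_b)=0$. If $c_b$ is the node nearest to $x\in\mathbb R$, then $|h_a(x)-\delta_{ab}|\le C\omega(x)$. So, for large $M$,

$$
G(x,\beta):=M\omega(x)-\sum_at_a(\beta)h_a(x)\ge\omega(x)-t_b(\beta),
$$

with equality at the nodes. By (4), $X^o(\beta)$ is the unique minimizer of $G(\cdot,\beta)$ for a.e. $\beta$. The measurements determine $\int Q(\beta)G[X(\beta),\beta]\,d\beta$, which proves the first claim.

For the second, let $t$ be the approximation of $\mathbf 1_E$ and put $f=Q(2t-1)\in\mathcal V$. Every $[0,1]$-valued $X$ satisfies

$$
\int|X-\mathbf 1_E|\,|f|=\int(\mathbf 1_E-X)f.
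\tag{5}
$$

The right side vanishes when the measurements agree, and $f\ne0$ a.e. ∎

In either case the feasible set of (SFP) is a single point, so recovery holds for any objective that is finite there.

## III. Sampling theorems and their implications

### A. Sampling theorems for sparse functional programs

Our first result characterizes the dictionaries that SFPs can recover.

**Theorem 1.** *Consider a shift-invariant semialgebraic dictionary with $k\in\{2,3,\dots,\infty\}$ orientations.*

*(a) If $k<\infty$, then for every $K$ there is an SFP with finitely many continuous atoms that recovers every $K$-source signal.*

*(b) An SFP that recovers the indicator of every union of two sources has $p\ge k$. In particular, no such SFP exists if $k=\infty$.*

The sources in (a) may be arbitrarily close or overlap in any way. Thus, for each $K$, a fixed finite set of measurements recovers any $K$ axis-parallel squares with any amplitudes. By (b), no finite set recovers all unions of two disks of a given radius. The obstruction is the corner at which the two circles meet, since $K$ *disjoint* disks are defined by one polynomial of degree $2K$.

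The second result gives the number of measurements.

**Theorem 2.**

*(a) Let $d=2$ and $K\ge4$, and fix $k\ge2$ orientations. Let $\mathcal G$ be the family of polygonal subsets of $\Omega$, not necessarily connected, with at most $K$ edges, each having one of these orientations. For absolute constants $c,C>0$,*

$$
c\,kK^2\le p(\mathcal G)\le C\,kK^2\log^{26}K .
$$

*(b) Let $\mathcal B$ be the family of unions of at most $K$ axis-parallel boxes in $\Omega$. Then*

$$
(2K+1)^d-1\le p(\mathcal B)\le C_d\,K^d .
$$

*The lower bound already holds for disjoint boxes. Both upper bounds are attained by linear measurements with $\mathcal P=[0,1]$.*

These signals have only $O(Kd)$ real parameters. Theorem 2 therefore gives the price of searching over all functions, and it shows that nonlinear atoms and non-convex regularizers cannot remove that price. The upper bounds are proved in Section IV and the lower bounds in Section V.

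### B. Smooth kernels and grids

The kernels of Section IV are Hölder continuous with exponent $1/2$. Some roughness is unavoidable, by an extension of the parity argument familiar for polynomial moments.

Let $\pi$ be a smooth function. We say that $E$ has a *corner at $\beta_0$ along $\pi$* if, near $\beta_0$, either $E$ or its complement agrees a.e. with

$$
\{\pm(\pi-\pi(\beta_0))>0\}\cap\{g>0\},
\tag{6}
$$

where $g$ is smooth, $g(\beta_0)=0$, and $\nabla\pi(\beta_0)$ and $\nabla g(\beta_0)$ are linearly independent.

**Proposition 1.** *If the function $u$ in (1) is $C^\infty$ on some open set, then there is a ball such that no set with a corner inside that ball is recovered.*

*Proof.* Choose a point at which the span $\mathcal U$ of $u$ and all its partial derivatives has maximal dimension. Near this point the span has a smooth basis whose derivatives remain in the span, so it is constant on a ball $S$. For nonzero $v\in\mathcal U$, the function $\langle v,u\rangle$ has a nonzero Taylor series at every point of $S$. Its zero set therefore has no density points, and (2) holds.

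Suppose that a set $E$ with a corner inside $S$ is recovered. Consider the lowest nonzero Taylor term of $\langle v_E,u\rangle$ at the corner. By (3), it has one weak sign on one of the four tangent wedges and the other weak sign on the remaining three. One pair of opposite wedges forces its degree to be odd. The other pair forces it to be even. ∎

This excludes Fourier, Gaussian, and spline kernels. The next example shows that our lower bounds cannot be seen by discretizing.

**Example 1.** Theorem 3 below implies that no SFP recovers all triangles in the square. Yet on any finite grid, 14 linear measurements determine every triangle among $[0,1]$-valued vectors (compare [11, Prop. 3.12]).

To see this, perturb the triangle without changing the grid points it contains. We may arrange that its side lines avoid the grid and that its vertices have abscissas $s_1<s_2<s_3$ shared with no grid point. In the slab $s_l<\beta_1<s_{l+1}$, the triangle is $\{q_l>0\}$ for a quadratic $q_l$. Set $q_0=q_3=-1$. For large $M$, the function

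$$
\sum_{l=0}^3M^{\,l\beta_1-s_1-\dots-s_l}\,q_l(\beta)
$$

has the correct sign at every grid point, because its $l$-th term dominates in the $l$-th slab. One $M$ serves for the finitely many patterns on the grid. These functions lie in a space of dimension $1+6+6+1$, and the discrete version of (5) applies. So while passing to the continuum closes the duality gap [2], it can destroy identifiability.

## IV. Constructing the measurements

A ratio of smooth functions cannot approximate a step uniformly up to its jump unless both vanish there to infinite order. We use Weierstrass functions instead. Define $\Psi:\mathbb R\to\mathbb C^6=\mathbb R^{12}$ by

$$
\Psi_l(s)=\sum_{n\in l+6\mathbb Z}2^{-n/2}\big(e^{\mathrm i2^ns}-1\big),\qquad l=0,\dots,5 .
$$

The estimate (7) below says that $\Psi$ is a quasi-helix in the sense of [13], [14].

**Lemma 3.** *For $0<\epsilon<1/2$ there is an even $L=O(\log(1/\epsilon))$ with the following property. For each $a\in\mathbb R$ there is a function $H_a:\mathbb R\setminus\{a\}\to[0,1]$ such that $|H_a-\mathbf 1_{(a,\infty)}|\le\epsilon$, and $(s-a)^LH_a(s)$ is a polynomial of degree at most $L$ in $s$ and at most $2L$ in $\Psi(s)$.*

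*Proof.* Choose $n_0$ with $1\le2^{n_0}|s-a|<2$. The $n$-th term of $\Psi(s)-\Psi(a)$ has modulus at most $2\cdot2^{-n_0/2}2^{-|n-n_0|/2}$. The term $n_0$ has modulus at least $2\sin(1/2)\,2^{-n_0/2}$. The other terms in its coordinate sum to at most $\frac47\,2^{-n_0/2}$, which is smaller. Hence, for absolute constants $c_0,C_0>0$,

$$
c_0|s-a|\le|\Psi(s)-\Psi(a)|^2\le C_0|s-a|.
\tag{7}
$$

So $\sigma_a(s)=|\Psi(s)-\Psi(a)|^2/(s-a)$ lies in $[c_0,C_0]$ for $s>a$ and in $[-C_0,-c_0]$ for $s<a$.

Let $h(\sigma)$ be the probability that more than half of $L$ independent trials succeed, when each has success probability $(1+\sigma/C_0)/2$. This is a polynomial of degree at most $L$. By Hoeffding's inequality, $H_a=h\circ\sigma_a$ has error at most $\exp(-Lc_0^2/2C_0^2)$. ∎

The point is that $\Psi$ does not depend on the location $a$ of the jump.

*Proof of Theorem 1(a).* We first show that the sources are polyhedral. There is an $n$ such that each $\mathbf 1_E$ is locally constant off the zero set of a nonzero polynomial of degree at most $n$. Outside a closed semialgebraic set $Z$ of dimension at most $d-2$, this zero set is a smooth hypersurface [21]. Each point of that hypersurface is either an edge point or has a neighborhood on which $\mathbf 1_E$ is a.e. constant.

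Near an edge point the normal is continuous and takes finitely many values. So the edge lies in a hyperplane, whose equation divides the polynomial. There are at most $n$ such hyperplanes. Removing $Z$ does not disconnect a cell of their arrangement, so $\mathbf 1_E$ is a.e. constant on each cell.

Each level set of a $K$-source signal is thus a Boolean function of at most $nK$ steps $\mathbf 1\{\langle\nu_i,\beta\rangle>a_i\}$, where the $\nu_i$ come from $k$ fixed normals. Evaluate its multilinear extension at the functions $H_{a_i}(\langle\nu_i,\beta\rangle)$, with $\epsilon=1/(3nK)$. The result is within $1/3$ of the indicator of the level set. Let $Q=\prod_i(\langle\nu_i,\beta\rangle-a_i)^L$. Then (4) holds for a fixed space of polynomials of bounded degree in $\beta$ and the $k$ vectors $\Psi(\langle\nu,\beta\rangle)$. Lemma 2 applies with $A\le2^K$. ∎

*Proof of the upper bound in Theorem 2(a).* Choose a direction $\tau$ parallel to no allowed edge and a unit vector $\nu_0\perp\tau$. Orient the $k$ normals so that $\langle\nu,\tau\rangle>0$. Counting the edges crossed when arriving at $\beta$ in the direction $\tau$ gives, a.e.,

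$$
\mathbf 1_E(\beta)=\sum_e\pm\,\mathbf 1\{a_e<\langle\nu_0,\beta\rangle<a_e'\}\ \mathbf 1\{\langle\nu_e,\beta\rangle>a_e''\}.
$$

Write each first factor as a difference of two steps, and replace every step by its approximation with $\epsilon=1/(9K)$. The resulting function $t$ is within $1/3$ of $\mathbf 1_E$.

Let $Q$ be the $L$-th power of the product of the at most $3K$ affine functions involved. Then $Q$ and $Qt$ are combinations of products of three monomials: one of degree at most $3KL$ in $\beta$, one of degree at most $2L$ in $\Psi(\langle\nu_0,\beta\rangle)$, and one of degree at most $2L$ in a single $\Psi(\langle\nu,\beta\rangle)$. There are at most $k(3KL+1)^2(2L+1)^{24}$ such products, and $L=O(\log K)$. Apply Lemma 2 to $t$ and $1-t$. ∎

*Proof of the upper bound in Theorem 2(b).* To avoid logarithms, we weight the steps so that their errors telescope. Fix $\epsilon=1/(8d)$. For knots $0=a_0<\dots<a_m=1$ and $0\le l<m$, put

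$$
\psi_l(s)=\frac1{s-a_l}-\frac1{s-a_{l+1}},\qquad
w_l=H_{a_l}(1-H_{a_{l+1}})\,\psi_l^2\prod_{i=0}^m(s-a_i)^{L+2}.
$$

Each $w_l$ is nonnegative. It is a polynomial of degree at most $(L+2)(m+1)$ in $s$ and at most $4L$ in $\Psi(s)$.

On $(a_l,a_{l+1})$, the function $\psi_l$ is positive, all the others are negative, and their total is $1/s+1/(1-s)>0$. Hence $\sum_{i\ne l}\psi_i^2\le\psi_l^2$ there, and so

$$
\sum_{i\ne l}w_i\le\frac{\epsilon}{(1-\epsilon)^2}\,w_l\le2\epsilon\,w_l .
$$

The faces of $K$ boxes define a product partition of $\Omega$ with $m\le2K+1$ in each coordinate. Give each cell the tensor product of its $d$ weights. On a given cell, the weights of all other cells sum to at most $(1+2\epsilon)^d-1\le1/2$ times its own. Let $Q$ be the sum of all weights, and let $Qt_a$ be the sum over the cells on which the signal equals $c_a$. Then (4) holds in a fixed space of dimension at most $C_dK^d$. ∎

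By Lemma 2, the same construction recovers every $K$-source signal over boxes that takes at most $A$ unknown values from $2AC_dK^d$ nonlinear measurements.

## V. Lower bounds on the number of measurements

### A. The cost of corners

A *$k$-web* on an open set $O\subset\Omega$ consists of smooth functions $\pi_1,\dots,\pi_k$ whose gradients are pairwise linearly independent at every point. Their level sets are called *leaves*.

**Theorem 3.** *Fix a $k$-web on $O$, with $k\ge2$, and an integer $N\ge1$. Suppose that for all distinct $\beta_1,\dots,\beta_N\in O$ and all indices $j_1,\dots,j_N$, some $E\in\mathcal E$ has a corner at $\beta_i$ along $\pi_{j_i}$ for every $i$. Then*

$$
p(\mathcal E)\ge k\qquad\text{and}\qquad p(\mathcal E)+1\ge kN^2/256 .
$$

Triangles satisfy the hypothesis with $N=1$ and every $k$. Small disjoint parallelograms show that $\mathcal G$ satisfies it with linear $\pi_j$ and $N=\lfloor K/4\rfloor$. This gives the lower bound in Theorem 2(a).

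*Proof of Theorem 1(b).* Take finitely many, and at least two, distinct orientations $\nu_j$. For each one, translate a source $E_j$ so that a corresponding edge point is at the center of $\Omega$. Near the center, $E_j=\{\pi_j>0\}$, where $\pi_j$ is $\langle\nu_j,\beta\rangle$ minus a smooth function of the component of $\beta$ orthogonal to $\nu_j$.

These functions form a web on a small ball, on which $E_j+s\nu_j=\{\pi_j>s\}$ for small $s$. For $i\ne j$, the union of $E_j+\pi_j(\beta)\nu_j$ and $E_i+\pi_i(\beta)\nu_i$ has a corner at $\beta$ along $\pi_j$. Apply Theorem 3 with $N=1$. ∎

We now prepare the proof of Theorem 3. Take $S\subset O$ and certificates $v_E$ from Lemma 1, and identify $\mathcal U$ with $\mathbb R^r$, where $r\le p+1$. The four results below use only (2) and (3).

To *shrink* $S$ is to replace it by a compact subset of positive measure. This preserves (2) and (3). By shrinking, we can make finitely many measurable functions continuous and finitely many dimensions constant. Let $S^*$ be the set of density points of $S$. By the theorems of Lebesgue and Fubini, a.e. point of $S$ lies in $S^*$ and is a density point of $S^*$ within each leaf through it.

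A *family* $W_j$ assigns a subspace $W_j(s)\subset\mathbb R^r$ to each $s\in\mathbb R$ in a Borel manner, so that

$$
u(\beta)\in W_j[\beta]:=W_j(\pi_j(\beta))\qquad\text{for }\beta\in S .
$$

It is *minimal* if, for every $s$ and every proper subspace $W'\subset W_j(s)$, the set $\{\beta\in S:\pi_j(\beta)=s,\ u(\beta)\in W'\}$ has zero surface measure. Shrinking preserves minimality.

**Lemma 4.** *After shrinking $S$, minimal families $W_1,\dots,W_k$ exist. Suppose that $\mathbf 1_E$ jumps across a relatively open piece of the leaf $\{\pi_j=s\}$ that meets $S^*$ in positive surface measure. Then $v_E\perp W_j(s)$. In particular, for a.e. $\beta\in S$, a corner of $E$ at $\beta$ along $\pi_j$ forces $v_E\perp W_j[\beta]$.*

*Proof.* Treat the indices in turn. Let $m$ be the least dimension for which a family of $m$-dimensional subspaces exists after shrinking. Consider the $s$ for which $u$ lies in some $(m-1)$-dimensional subspace on a part of $S\cap\{\pi_j=s\}$ of positive surface measure. If these $s$ were not a null set, measurable selection [22, Thm. 18.1] and Fubini's theorem would contradict the choice of $m$. Deleting their leaves gives a minimal family.

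At a point of $S^*$ where $\mathbf 1_E$ jumps, continuity and (3) give $\langle v_E,u\rangle=0$. By minimality, $W_j(s)\cap v_E^\perp$ is then all of $W_j(s)$. ∎

Since $S$ may have empty interior, smoothness must be understood in measure. A function $f$ has an *expansion of order $\gamma$* at $\beta_0$ if there is a polynomial $q$, with $q(\beta_0)=f(\beta_0)$, such that

$$
\rho^{-\gamma}(f-q)(\beta_0+\rho\,\cdot)\to0\quad\text{in measure on bounded sets as }\rho\to0 .
$$

Equivalently, $f-q=o(|\beta-\beta_0|^\gamma)$ along a set of density one at $\beta_0$. The function is *flat* at $\beta_0$ if the constant $q=f(\beta_0)$ works for every $\gamma$.

A nonempty collection $(W_j)_{j\in\mathcal J}$ is *redundant* if, a.e. on $S$, omitting any one member does not change $\bigcap_{j\in\mathcal J}W_j[\beta]$. The central step is that redundancy forces regularity.

**Proposition 2.** *Let $(W_j)_{j\in\mathcal J}$ be redundant.*

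*(a) If the families are minimal, then after shrinking, each $W_j$ has expansions of all orders at every point of $\pi_j(S)$.*

*(b) If each $W_j$ is flat at $\pi_j(\beta)$ for a.e. $\beta\in S$, then after shrinking, $W_j[\beta]=\mathbb R^r$ on $S$ for all $j\in\mathcal J$.*

*Proof.* See Appendix A. ∎

If $W_j$ has expansions of all orders at $s$, let $\Pi^{(n)}(s)$, $n\ge0$, be the Taylor coefficients of its projector. The sum of their ranges is the *osculating space* $\widetilde W_j(s)\supset W_j(s)$.

**Lemma 5.** *Let $W_j$ be minimal, with expansions of all orders on $\pi_j(S)$. After shrinking, the following hold for a.e. $\beta\in S$. The family $\widetilde W_j$ is flat at $\pi_j(\beta)$, and a corner of $E$ at $\beta$ along $\pi_j$ forces $v_E\perp\widetilde W_j[\beta]$.*

*Proof.* See Appendix B. ∎

**Lemma 6.** *Let $W_1,\dots,W_k$ be families, with $k\ge2$, and let $n_0\ge0$ satisfy $r<k(n_0+1)^2/32$. After shrinking, there are $n\le n_0$, indices $j_1,\dots,j_n$, and a set $\mathcal J$ with $|\mathcal J|>k/2$ for which the following holds. For a.e. $(\beta_1,\dots,\beta_n)\in S^n$, the projections of $(W_j)_{j\in\mathcal J}$ onto the orthogonal complement of $Z=\sum_iW_{j_i}[\beta_i]$ are redundant.*

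*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* Take minimal families from Lemma 4. We shrink $S$ whenever needed to make dimensions constant.

For the first bound, start from $\mathcal J=\{1,\dots,k\}$ and delete an index whenever doing so enlarges the intersection. Since the intersection contains $u\ne0$, we always have

$$
\dim\bigcap_{j\in\mathcal J}W_j[\beta]\ge1+k-|\mathcal J| .
\tag{8}
$$

If the process stops at a nonempty $\mathcal J$, the remaining families are redundant. By Proposition 2(a) and Lemma 5, they have flat osculating spaces. Substitute these for the $W_j$, which preserves (8), and resume deleting.

Suppose that the process again stops at a nonempty $\mathcal J$. Proposition 2(b) gives $\widetilde W_j[\beta]=\mathbb R^r$ on a set of positive measure. By Lemma 5, a set with a corner along $\pi_j$ at almost any such point has $v_E=0$, contradicting (3). So $\mathcal J$ becomes empty, and (8) gives $p+1\ge r\ge k+1$.

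For the second bound, suppose that $r<kN^2/256$. Put $n_0=\lfloor(N-1)/2\rfloor$, so that $n_0+1\ge N/2$. Lemma 6 gives a set $\mathcal J$ with $|\mathcal J|>k/2$, at most $n_0$ points with indices, and their sum $Z_1$. Choose the points distinct and outside the exceptional set of Lemma 4. Every $E\in\mathcal E$ with the corresponding corners then has $v_E\perp Z_1$.

Keep only these sets, and project $u$ and the $W_j$ onto $Z_1^\perp$. Properties (2) and (3) and minimality are preserved, and $(W_j)_{j\in\mathcal J}$ is now redundant. By Proposition 2(a) and Lemma 5, it has flat osculating spaces $\widetilde W_j\subset Z_1^\perp$.

We have $|\mathcal J|\ge2$ and $r<|\mathcal J|(n_0+1)^2/32$, so Lemma 6 applies to $(\widetilde W_j)_{j\in\mathcal J}$. It gives at most $n_0$ further points, chosen distinct from the others and outside the exceptional set of Lemma 5. Corners at these points force $v_E$ to be orthogonal to the sum $Z_2$ of their osculating spaces. It also gives a subcollection whose projections onto $(Z_1+Z_2)^\perp$ are redundant.

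These projections are still flat, since the projection of a subspace depends smoothly on it where the rank is constant. By Proposition 2(b), $Z_1+Z_2+\widetilde W_j[\beta]=\mathbb R^r$ for some $j$ and all $\beta$ in a set of positive measure. Prescribe one more corner, along $\pi_j$, at a new point $\beta$ of this set where Lemma 5 holds. We have prescribed at most $2n_0+1\le N$ corners, so some $E\in\mathcal E$ has all of them. Its certificate is zero, a contradiction. ∎

### B. Unions of boxes

*Proof of the lower bound in Theorem 2(b).* Apply Lemmas 1 and 4 to the web of coordinate functions. Put $n=2K+1$ and take a small cube centered at a point of $S^*$. Divide each of its $d$ coordinate intervals into $n$ equal parts and draw one number uniformly from each part, independently. These numbers define a grid of $n^d$ points.

For a grid point $\xi$, discard its $d$ coordinates. In coordinate $i$, there remain $2K$ numbers $s_{i,1}<\dots<s_{i,2K}$. They define a union of disjoint boxes

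$$
E_\xi=\bigcup_{l=1}^K\prod_{i=1}^d[s_{i,2l-1},s_{i,2l}] .
$$

Consider the event that all grid points lie in $S$ and that every facet of every $E_\xi$ meets $S^*$ in positive surface measure. After rescaling the cube, each grid point has a fixed absolutely continuous law, and so does a uniform point on each facet. Hence the probability of this event tends to one as the cube shrinks.

On this event, Lemma 4 gives $v_{E_\xi}\perp W_i(s_{i,l})$ for all $i$ and $l$. Every grid point $\xi'\ne\xi$ lies on one of these leaves, so $\langle v_{E_\xi},u(\xi')\rangle=0$. On the other hand, $\xi$ is independent of $E_\xi$. Conditioning on $E_\xi$ and using (2), we get $\langle v_{E_\xi},u(\xi)\rangle\ne0$ almost surely on the event. Thus $u(\xi)$ is almost surely outside the span of the other grid values. The $n^d$ vectors $u(\xi)$ are therefore linearly independent with positive probability, and $p+1\ge n^d$. ∎

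## VI. Conclusion

We determined which shift-invariant semialgebraic dictionaries admit exact recovery of their superpositions by an SFP. What matters is the number of edge orientations. When it is finite, fractal kernels recover all $K$-source signals without any separation. When it is infinite, no measurable atoms suffice. We also found the number of measurements up to a constant for boxes and up to a power of $\log K$ for polygons.

Closing this logarithmic gap remains open, as does the optimal behavior under noise. Identity (5) shows that the error for each fixed binary signal vanishes with the measurement error, but we have not bounded the conditioning uniformly over signals.

## Appendix A. Proof of Proposition 2

We begin with a compactness lemma that works at a single scale. Its functions may be matrix-valued.

**Lemma 7.** *Let $\nu_j$, $j\in\mathcal J$, be at least two pairwise independent unit vectors. There are $\eta,\delta\in(0,1/4)$, depending only on them, with the following property. Along a sequence $\rho\to0$, suppose that for every $j$:*

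- *$\pi_j^\rho\to\langle\nu_j,\cdot\rangle$ in $C^1(B_2)$;*
- *$T_j^\rho$ converges in measure on $B_2$ to a constant matrix $T_j$;*
- *$g_j^\rho$ is Borel and $\mathfrak m\{s\in[-1,1]:|g_j^\rho(s)|>1\}\le\eta$;*
- *for some polynomials $\varphi_j^\rho$ of degree at most $n$,*

$$
g_j^\rho\circ\pi_j^\rho-T_j^\rho\sum_{i\ne j}g_i^\rho\circ\pi_i^\rho-\varphi_j^\rho\to0\quad\text{in measure on }B_2 .
\tag{9}
$$

*Then, along a subsequence, each $g_j^\rho$ converges in measure on $[-1-\delta,1+\delta]$ to a polynomial $g_j$ of degree at most $n+|\mathcal J|$, and (9) passes to the limit. The coefficients of $g_j$ are bounded in terms of the $\nu_i$, the $T_i$, and $n$.*

*Proof.* Let $\kappa=\max_{i\ne j}|\langle\nu_i,\nu_j\rangle|<1$, and choose $\delta$ with $\kappa(1+2\delta)+2\delta<1$. If $\eta$ is small, all the bounds $|g_i^\rho\circ\pi_i^\rho|\le1$ hold simultaneously on half of $B_{1/2}$. By (9) and Remez's inequality, the coefficients of $\varphi_j^\rho$ are eventually bounded.

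Let $z$ denote the component of $\beta$ orthogonal to $\nu_j$. For $|s|\le1+2\delta$, consider the slice $\{\pi_j^\rho=s,\ |z|\le\delta\}$. On it, each $\pi_i^\rho$ with $i\ne j$ takes values in $[-1,1]$ and is $C^1$-close to a nonconstant affine function of $z$. If $\eta$ is small, the bounds $|g_i^\rho\circ\pi_i^\rho|\le1$ for $i\ne j$ therefore hold simultaneously on half of the slice.

By Fubini's theorem, for all $s$ outside a set of measure $o(1)$, this half contains a point at which both $|T_j^\rho-T_j|$ and the norm of the left side of (9) are at most $1$. Thus $|g_j^\rho(s)|\le C$ for these $s$. Set $g_j^\rho=0$ on the exceptional set. All terms are now bounded, so (9) holds in $L_2(B)$ for $B=B_{1+3\delta/2}$, with $T_j$ in place of $T_j^\rho$.

Pass to a subsequence along which $\varphi_j^\rho\to\varphi_j$ and $g_j^\rho\to g_j$ weakly. Changing variables gives, on $B$,

$$
g_j(\langle\nu_j,\beta\rangle)=T_j\sum_{i\ne j}g_i(\langle\nu_i,\beta\rangle)+\varphi_j(\beta).
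\tag{10}
$$

For each $i\ne j$, differentiate (10) as a distribution along a vector that is orthogonal to $\nu_i$ but not to $\nu_j$. This removes the sum, so $g_j$ is a polynomial of the stated degree. It is bounded by $C$ on $[-1,1]$.

It remains to prove strong convergence. Let $h_j^\rho=g_j^\rho-g_j$. For $i\ne j$, the images of the Lebesgue measure on $B$ under $(\pi_i^\rho,\pi_j^\rho)$ have densities that converge in $L_1(\mathbb R^2)$. Approximate the limiting density by finite sums of products of functions of one variable. Since the $h_i^\rho$ are bounded and tend weakly to zero, we obtain

$$
\int_B\langle h_j^\rho\circ\pi_j^\rho,\ T_j\,h_i^\rho\circ\pi_i^\rho\rangle\to0 .
$$

Subtract (10) from (9) and pair the result with $h_j^\rho\circ\pi_j^\rho$. It follows that $h_j^\rho\circ\pi_j^\rho\to0$ in $L_2(B)$, which proves the lemma. ∎

We turn to the proposition. If $|\mathcal J|=1$, redundancy says that $W_j[\beta]=\mathbb R^r$ a.e., and both claims are immediate. So let $|\mathcal J|\ge2$ and $U(\beta)=\bigcap_{j\in\mathcal J}W_j[\beta]$. Shrink $S$ so that redundancy holds everywhere and all these spaces are continuous and of constant dimension.

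Fix a point of $S^*$ that is a density point of $S$ in each of its leaves. Take it as the origin, and normalize so that $\pi_j(0)=0$ and $\nu_j=\nabla\pi_j(0)$ is a unit vector. We use Lemma 7 with $\pi_j^\rho(\beta)=\pi_j(\rho\beta)/\rho$.

Let $a_j(s)$ be the projector onto $W_j(s)^\perp$, let $P_0$ be the projector onto $U(0)$, and put $b_j=a_jP_0$. Then $b_j(0)=0$. By redundancy, the kernel of $\sum_{i\ne j}a_i[\beta]$ is $U(\beta)$, which $a_j[\beta]$ annihilates. Hence, on $S$,

$$
b_j[\beta]=T_j(\beta)\sum_{i\ne j}b_i[\beta],\qquad T_j(\beta)=a_j[\beta]\Big(\sum_{i\ne j}a_i[\beta]\Big)^+ .
\tag{11}
$$

Since the ranks are constant, $T_j$ is a smooth function of the $a_i$ near the origin. Let $M(\rho)$ be the least $M\ge0$ such that $\mathfrak m\{|s|\le\rho:|b_j(s)|>M\}\le\eta\rho$ for all $j$.

**Step 1: doubling and the proof of (b).** Take any sequence $\rho\to0$ and positive numbers $m_\rho\ge M(\rho)$. By (11), Lemma 7 applies to $g_j^\rho(s)=b_j(\rho s)/m_\rho$ with $\varphi_j^\rho=0$. The limits $g_j$ are bounded on $[-1-\delta,1+\delta]$ by a constant $C$ that does not depend on these choices. It follows that

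$$
M((1+\delta)\rho)\le(C+1)M(\rho)\qquad\text{for all small }\rho .
\tag{12}
$$

Indeed, along a sequence violating (12), we could take $m_\rho$ strictly between $M(\rho)$ and $M((1+\delta)\rho)/(C+1)$ and contradict the lemma.

In case (b), choose the origin so that all $W_j$ are flat there. Then $M(\rho)=o(\rho^n)$ for every $n$, and (12) forces $M(\rho)=0$ for small $\rho$. By the choice of $\eta$, all $b_j[\beta]$ then vanish on half of $B_{\rho/2}$. So $U(0)\subset U(\beta)$ on a subset of $S$ of positive measure. Equality holds there, because the dimensions agree. Since $u\in U$, property (2) gives $U(0)=\mathbb R^r$. This proves (b).

**Step 2: a first expansion.** The limits in Step 1 satisfy $g_j(0)=0$. Indeed, the left side of (11) vanishes on the leaf $\{\pi_j=0\}$, in which $S$ has density one at the origin. The other $\pi_i$ are submersions on this leaf, so we can pass to the limit in surface measure. We get $T_j(0)\sum_{i\ne j}g_i(\langle\nu_i,z\rangle)=0$ for $z\perp\nu_j$. Evaluating (10) at the origin gives the claim.

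Hence $|g_j(s)|\le C'|s|$ on $[-1,1]$. Fix $\theta<1$ with $C'\theta<\theta^{2/3}$. The argument used for (12) gives $M(\theta\rho)\le\theta^{2/3}M(\rho)$ for small $\rho$. Since $M$ is bounded, $M(\rho)=O(\rho^{2/3})$. Now use Lemma 7 with $m_\rho$ a multiple of $\rho^{2/3}$. It shows that $|b_j|=O(\rho^{2/3})$ on $[-\rho,\rho]$ outside a set of measure $o(\rho)$. So each $b_j$ has an expansion of order $1/2$.

**Step 3: from $b_j$ to $W_j$.** From now on the families are minimal. Let $\gamma\ge1/2$. Suppose that, for a.e. choice of origin, the $b_i$ have expansions of order $\gamma$ and the $W_i$ have expansions of order $\gamma-1/2$. For $\gamma=1/2$, the second condition follows from continuity. We claim that $W_j$ has an expansion of order $\gamma$ at $\pi_j(\beta)$ for a.e. $\beta\in S$.

The projector onto $U(\beta)$, multiplied by $P_0$, equals

$$
Y(\beta)=P_0-\Big(\sum_ia_i[\beta]\Big)^+\sum_ib_i[\beta].
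$$

Since $b_i(0)=0$, the function $Y$ has an expansion $q$ of order $\gamma$, with $q(0)=P_0$. Also $a_j[\beta]Y(\beta)=0$ on $S$. Use smooth coordinates $(s,z)$ with $s=\pi_j$, and take $q$ polynomial in them. Then $\rho^{-\gamma}a_j(\rho s)q(\rho s,\rho z)\to0$ in measure. This expression is polynomial in $z$, so Fubini's theorem and Remez's inequality allow us to set $z=0$. Thus the polynomial curve $q(s,0)u(0)$ starts at $u(0)$ and stays within $o(|s|^\gamma)$ of $W_j(s)$ along a set of density one.

For a.e. $\beta\in S$, the leaf through $\beta$ contains a set of such origins of positive surface measure. By minimality, their values of $u$ include a basis of $W_j[\beta]$. The span of the corresponding curves is smooth in $s$. It has the same dimension as $W_j(s)$, and lies within $o(|s|^\gamma)$ of it, along a set of density one. This proves the claim.

**Step 4: gaining regularity.** Suppose that all $W_j$ have expansions of order $\gamma\ge1/2$ at the origin. We show that all $b_j$ have expansions of order $\gamma+1/4$. Put $\gamma'=\gamma+1/2$ and $D=\lceil\gamma'\rceil$. By (11),

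$$
b_j[\beta]-T_j(0)\sum_{i\ne j}b_i[\beta]=\big(T_j(\beta)-T_j(0)\big)\sum_{i\ne j}b_i[\beta].
\tag{13}
$$

Both factors on the right have expansions of order $\gamma$ and vanish at the origin. Their product therefore has an expansion of order $\gamma'$.

Let $M_D(\rho)$ be the infimum of the $M$ for which there are polynomials $q_j$ of degree at most $D$ with $\mathfrak m\{|s|\le\rho:|b_j-q_j|>M\}\le\eta\rho$ for all $j$. Put $m_\rho=M_D(\rho)+\rho^{\gamma'}$, and choose polynomials $q_j^\rho$ that work for $M=m_\rho$. Since $b_j$ is bounded, Remez's inequality gives $|(q_j^\rho)'|=O(1/\rho)$ on $[-3\rho,3\rho]$. Replacing $\pi_j$ by its Taylor polynomial of degree $D+1$ thus changes $q_j^\rho\circ\pi_j$ on $B_{2\rho}$ by $O(\rho^{D+1})=o(m_\rho)$.

By (13), the functions $g_j^\rho(s)=(b_j-q_j^\rho)(\rho s)/m_\rho$ then satisfy (9) with $T_j^\rho=T_j(0)$ and $n=D(D+1)$. Each limit $g_j$ differs from its Taylor polynomial of degree $D$ by at most $C'\theta^{D+1}$ on $[-\theta,\theta]$. Fix $\theta<1$ with $C'\theta^{D+1}<\theta^{\gamma'}/2$. Arguing along subsequences, we obtain

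$$
M_D(\theta\rho)\le\tfrac12\,\theta^{\gamma'}\big(M_D(\rho)+\rho^{\gamma'}\big)\qquad\text{for all small }\rho .
$$

Hence $m_\rho=O(\rho^{\gamma'})$.

For $\rho'\in[\rho/2,\rho]$, the polynomials $q_j^\rho$ and $q_j^{\rho'}$ agree to within $O(\rho^{\gamma'})$ on half of $[-\rho/2,\rho/2]$. Their coefficients of $s^i$ thus differ by $O(\rho^{\gamma'-i})$. Summing over dyadic scales gives a fixed polynomial $q_j$ with $|q_j^\rho-q_j|=O(\rho^{\gamma'}\log(1/\rho))$ on $[-\rho,\rho]$. By Lemma 7, we also have $|b_j-q_j^\rho|=O(\rho^{\gamma'})$ on this interval outside a set of measure $o(\rho)$. So $b_j$ has an expansion of order $\gamma+1/4$.

Starting from Step 2 and alternating Steps 3 and 4 gives expansions of all orders outside a countable union of null sets. This proves (a). ∎

## Appendix B. Proof of Lemma 5

We omit the index $j$ and write $\Pi$ and $\widetilde\Pi$ for the projectors onto $W$ and $\widetilde W$. The coefficients $\Pi^{(n)}(s)$ are symmetric, so $v\perp\widetilde W(s)$ if and only if $\Pi^{(n)}(s)v=0$ for all $n$. They are measurable in $s$, being successive limits in measure of difference quotients. Shrink $S$ so that, on $\pi(S)$, the space $\widetilde W$ has constant dimension and is spanned by the ranges of continuous $\Pi^{(0)},\dots,\Pi^{(n_1)}$.

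**Flatness.** Fix $n>n_1$, and let $q_s$ be the Taylor polynomial of degree $n$ of $\Pi$ at $s$. Let $I_l$ be the set of $s\in\pi(S)$ such that, for all $\rho\le1/l$, we have $|\Pi-q_s|\le\rho^n$ on nine tenths of $[s-\rho,s+\rho]$. These sets exhaust $\pi(S)$.

Take nearby $s,s'\in I_l$ and put $\rho=2|s-s'|$. Remez's inequality gives $|q_s-q_{s'}|=O(\rho^n)$ on $[s'-\rho,s'+\rho]$. The polynomial $q_s\,(I-\widetilde\Pi(s))$ is identically zero, so

$$
|\Pi^{(i)}(s')(I-\widetilde\Pi(s))|=O(\rho^{n-i}),\qquad i\le n_1 .
$$

By the spanning property and the equality of dimensions, $|\widetilde\Pi(s')-\widetilde\Pi(s)|=O(\rho^{n-n_1})$. For every $n$, a.e. $s\in\pi(S)$ belongs to some $I_l$ and is a density point of it. Hence $\widetilde W$ is flat a.e.

**Corners.** Let $\beta_0$ be a density point of $S^*$ within its leaf $\{\pi=s_0\}$, and let $E$ have a corner (6) at $\beta_0$. Suppose that $v_E\not\perp\widetilde W(s_0)$. Let $n$ be the least index with $w=\Pi^{(n)}(s_0)v_E\ne0$. Then $\Pi(s_0+t)v_E=t^n(w+o(1))$ along a set of density one. Applying $\Pi(s_0+t)$ to this identity shows that $w\in W(s_0)$.

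By minimality, $\langle w,u\rangle\ne0$ a.e. on the part of the leaf that lies in $S$. So, near $\beta_0$ and on each side of $\{g=0\}$, the leaf contains a point $\beta_1\in S^*$ with $\langle w,u(\beta_1)\rangle\ne0$. Write $t=\pi(\beta)-s_0$. Along a set of density one at $\beta_1$,

$$
\langle v_E,u(\beta)\rangle=\langle\Pi(s_0+t)v_E,u(\beta)\rangle=t^n\big(\langle w,u(\beta_1)\rangle+o(1)\big).
$$

By (3), this quantity changes sign across the leaf when $g(\beta_1)>0$, so $n$ is odd. It does not change sign when $g(\beta_1)<0$, so $n$ is even. This is a contradiction. ∎

## Appendix C. Proof of Lemma 6

We first make all relevant dimensions constant. Let $\Phi(\beta)$ collect the entries of the projectors $W_j[\beta]$. Real algebraic sets satisfy the descending chain condition, so there is a minimal one whose preimage under $\Phi$ has positive measure in $S$. Shrink $S$ into this preimage. Every polynomial in $\Phi$ then vanishes on $S$ either identically or only on a null set. By Fubini's theorem and induction, the same holds on $S^n$ for polynomials in $\Phi(\beta_1),\dots,\Phi(\beta_n)$.

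Consequently, each block matrix built from these projectors has a.e. constant rank. The same is true of the dimensions below, which are integer combinations of such ranks. For $\mathbf j=(j_1,\dots,j_n)$ and $Z=\sum_iW_{j_i}[\beta_i]$, define the a.e. values

$$
h(\mathbf j)=\dim Z,\qquad\iota(\mathbf j,\mathcal J)=\dim\bigcap_{j\in\mathcal J}(W_j[\beta]+Z)-\dim Z .
$$

Put

$$
\Delta(\mathbf j;i,j)=h(\mathbf j,i)+h(\mathbf j,j)-h(\mathbf j,i,j)-h(\mathbf j).
$$

The dimension formula for sums of subspaces gives $\Delta\ge0$.

For $i\ne j$ and $\beta$ uniform in $S$, the law of $(\pi_i(\beta),\pi_j(\beta))$ has a density on $\mathbb R^2$. It is therefore absolutely continuous with respect to the product of its marginals. So two leaves through a common point give the same a.e. dimensions as two independent leaves, and

$$
\Delta(\mathbf j;i,j)=\iota(\mathbf j,\{i,j\}),\qquad i\ne j .
\tag{14}
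$$

Suppose that the conclusion of the lemma fails, and fix $\mathbf j$ of length $n\le n_0$. Then $Z\ne\mathbb R^r$ a.e., since otherwise the projected families would all be zero and hence redundant. By (2), $u(\beta)\notin Z$ a.e., so $\iota(\mathbf j,\{1,\dots,k\})\ge1$.

No set of more than $k/2$ indices is redundant after projection. We can thus delete indices one at a time, increasing $\iota$ at each step, until $\lfloor k/2\rfloor+1$ remain. The remaining set has $\iota\ge k/2$, and it contains at least $k^2/8$ ordered pairs of distinct indices. By (14), the average of $\Delta(\mathbf j;i,j)$ over all $k^2$ pairs is at least $k/16$.

Let $\bar h_n$ be the average of $h(\mathbf j)$ over all $\mathbf j$ of length $n$, and let $e_n=\bar h_{n+1}-\bar h_n\ge0$. We have shown that $e_n-e_{n+1}\ge k/16$ for $0\le n\le n_0$. Therefore

$$
r\ge\bar h_{n_0+1}=\sum_{n=0}^{n_0}e_n\ge\frac k{16}\sum_{n=0}^{n_0}(n_0+1-n)\ge\frac{k(n_0+1)^2}{32},
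$$

contrary to the hypothesis. ∎
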